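\documentclass[uspaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\QED}{\QEDopen}

\title{\LARGE \bf A short proof of the singular frequency condition
for discrete-time PID controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Bajcinca's condition bounds from below the number of singular
frequencies of a Schur-stable PID or three-term loop with real
coefficients. This paper proves the bound by dividing the Mikhailov
function by its complex conjugate. The quotient has no poles on the
unit circle, and the bound follows from the intermediate value
theorem. Plant zeros of any order on the circle are admitted, provided
that those at which the Mikhailov plot escapes in a real direction are
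counted as singular frequencies. An example shows that the bound is
false without this proviso. The proviso is void if the plant and the
fixed part of the controller have no non-real zeros on the circle.
\end{abstract}

\section{INTRODUCTION}
In suitable coordinates $(r_1,r_2,r_3)$, the stabilizing discrete-time
PID controllers of a plant form a stack of polygonal slices
$r_3=\textrm{const}$, see \cite{akb}, \cite{source}. The edges of a
slice are generated by its singular frequencies. The main result of
Bajcinca's paper \cite[Theorem~4]{source} says that a slice can contain
a stabilizer only if it has sufficiently many singular frequencies. It
is restated in the survey \cite{survey}, and its continuous-time
counterpart is found in \cite{auto}. The argument in \cite{source}
applies the principle of the argument to a rational function $F$ on a
contour indented at the poles of $F$. It then appeals to a lemma on
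real-axis crossings, for which only hints are given. Other approaches
to stabilizing sets use crossings of the Nyquist plot, see \cite{smb},
or Tchebyshev representations and a root counting formula in terms of
sign sequences, see \cite{kb}, \cite{krb}.

In the present paper $F$ is replaced by $S=F/\overline F$. A pole of
$F$ on the unit circle turns into a monomial factor of $S$, and the
singular frequencies turn into the solutions of $S=1$. What remains is
to observe that a function which winds $d$ times around the circle
takes the value $1$ at least $d$ times. No indentation, crossing lemma
or root counting formula is needed, and all parities of the zeros at
$z=\pm1$ are handled at once. Comparing a polynomial with its conjugate
on the circle is a classical device, for which no novelty is claimed.
It underlies the all-pass proof of the discrete interlacing theorem
\cite{schuessler} and results on self-inversive polynomials such as
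\cite[Theorem~1]{ls}. The contribution here is its application to $F$
together with the poles on the circle, which are the source of the
difficulty in \cite{source}.

The proof also uncovers an omission in the original statement. The
plot of $F$ may meet the real direction at a pole. Such a
\emph{degenerate} frequency has to be counted, although no eigenvalue
can cross the circle there. With this count the inequality of
\cite{source} holds exactly as printed. Without it the inequality is
false in general. Section~\ref{sec:problem} fixes the setting,
Section~\ref{sec:basic} introduces $S$, and Section~\ref{sec:main}
contains the proof and the counterexample.

\section{Problem definition}
\label{sec:problem}
Let $\Gamma$ be the unit circle. The characteristic polynomial of a
loop with a PID or three-term controller has the form
\begin{equation}\label{eq:p}
p=A\,Q+B,\qquad Q=\delta_1r_1+\delta_2r_2+\delta_3r_3,
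\end{equation}
where $A\not\equiv0$, $B$ and $\delta_i$ are real polynomials in $z$
and the $r_i$ are real parameters. It is called stable if all its zeros
lie strictly inside $\Gamma$. Any other circle with a real center $m$
and radius $\rho$ is reduced to $\Gamma$ by the substitution
$z=m+\rho w$.

As in \cite{source}, $Q$ is assumed to satisfy the rank-condition: at
every point of $\Gamma$ the numbers $\delta_1(z)$, $\delta_2(z)$ span a
real line in $\mathbb C$. A \emph{decoupling function} is a real
polynomial $E_\Gamma\not\equiv0$ such that $\delta_1/E_\Gamma$ and
$\delta_2/E_\Gamma$ are real on $\Gamma$ wherever they are defined. The
standard instance is
\begin{equation}\label{eq:Q}
Q=(1+z^2)r_1+zr_2+r_3,
\end{equation}
with $E_\Gamma=z$ or $E_\Gamma=1+z^2$. The plot on $\Gamma$ of
\begin{equation}\label{eq:F}
F=\frac{p}{AE_\Gamma}
\end{equation}
is referred to as the Mikhailov plot. The problem is to give a
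condition on $r_3$ alone which is necessary for the stability of
(\ref{eq:p}).

\section{Basic definitions and lemmas}
\label{sec:basic}
For $a\in\mathbb C$ and $z\in\Gamma$, $z\neq a$, put
\[
s_a(z)=(z-a)\big/\,\overline{(z-a)}.
\]

\begin{lem}\label{lem:factor}
\itshape
One has $s_a(z)=z^ke^{j\varphi(z)}$, with $\varphi$ real and continuous
on all of $\Gamma$, where $k=2$ for $|a|<1$, $k=1$ for $|a|=1$, and
$k=0$ for $|a|>1$. For $|a|=1$, in fact, $s_a(z)=-az$.
\end{lem}

\emph{Proof.~} Write $z-a=z(1-a/z)$ if $|a|<1$, and $z-a=-a(1-z/a)$ if
$|a|>1$. In both cases the last factor has positive real part, hence a
continuous argument on $\Gamma$, while $z/\bar z=z^2$ and $a/\bar a$ is
constant. If $|a|=1$, then $\overline{z-a}=1/z-1/a=-(z-a)/(az)$.
\hfill\QED

\smallskip
Let $p\not\equiv0$. Since the leading coefficients of $p$ and
$AE_\Gamma$ are real,
\begin{equation}\label{eq:S}
S:=F\big/\,\overline F=\prod_{p(a)=0}s_a\;\Big/\prod_{(AE_\Gamma)(b)=0}s_b,
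\end{equation}
where zeros are repeated according to their order. By
Lemma~\ref{lem:factor}, $S$ extends continuously to all of $\Gamma$,
the poles of $F$ included.

\begin{defn}\label{def:sing}
\itshape
Fix $r_3$. A point $z_0=e^{j\alpha}$, or its angle $\alpha$, is a
singular frequency if it is of one of two kinds:
\begin{itemize}
\item ordinary: $A(z_0)\neq0$, and $p(z_0)=0$ for some real $r_1,r_2$;
\item degenerate: $A(z_0)=0\neq B(z_0)$, and $S(z_0)=1$.
\end{itemize}
\end{defn}

\smallskip
The ordinary ones are those defined in \cite{source}. At a degenerate
one the Mikhailov plot tends to infinity in a real direction. This does
not depend on $r_1,r_2,r_3$. Indeed, $p/B\to1$ at such a zero of $A$,
so $S(z_0)$ is unchanged when $p$ is replaced by $B$ in (\ref{eq:F}).

\begin{lem}\label{lem:sing}
\itshape
If $p$ has no zeros on $\Gamma$, the singular frequencies are exactly
the solutions of $S(z_0)=1$.
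\end{lem}

\emph{Proof.~} If $A(z_0)=0$, then $B(z_0)=p(z_0)\neq0$ and this is the
definition. Otherwise choose $i\in\{1,2\}$ with $\delta_i(z_0)\neq0$
and let $f=p/(A\delta_i)$. As $F/f=\delta_i/E_\Gamma$ is real on
$\Gamma$, one has $S=f/\bar f$, by continuity also at $z_0$. Thus
$S(z_0)=1$ means that $f(z_0)$ is real. On the other hand,
$\delta_1/\delta_i$ and $\delta_2/\delta_i$ are real at $z_0$, and one
of them equals $1$. So varying $r_1,r_2$ moves $f(z_0)$ over a whole
horizontal line, which contains $0$ if and only if $f(z_0)$ is real.
\hfill\QED

\section{Stable gridding intervals}
\label{sec:main}
Let $E(k)=2\lfloor k/2\rfloor$. This function is left undefined in
\cite{source}; its meaning is taken from \cite{survey}. Zeros are
counted with their orders, and singular frequencies are counted once
each.

\begin{thm}\label{thm:main}
\itshape
In the setting of Section~\ref{sec:problem}, denote by

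\smallskip
\noindent
\begin{tabular}{@{}lp{0.82\columnwidth}@{}}
$N$: & the degree of $p$,\\
$R$: & the number of zeros of $AE_\Gamma$ inside $\Gamma$,\\
$J$: & the number of its non-real zeros on $\Gamma$,\\
$J_\pm$: & the order of its zero at $z=\pm1$,\\
$Z$: & the number of singular frequencies, ordinary or degenerate,
with $0<\alpha<\pi$.
\end{tabular}

\smallskip
\noindent If $p$ is stable, then
\begin{equation}\label{eq:main}
Z\geq N-R-\frac{J+E(J_+)+E(J_-)+2}{2}.
\end{equation}
\end{thm}

\smallskip
\emph{Proof.~} All $N$ zeros of $p$ are inside $\Gamma$, so
(\ref{eq:S}) and Lemma~\ref{lem:factor} give
\[
S(e^{j\alpha})=e^{j(d\alpha+\psi(\alpha))},\qquad
d=2N-2R-J-J_+-J_-,
\]
with $\psi$ real, continuous and $2\pi$-periodic. The phase
$d\alpha+\psi(\alpha)$ changes by $2\pi d$ between $-\pi$ and $\pi$. By
the intermediate value theorem it meets at least $d$ different
multiples of $2\pi$ on $(-\pi,\pi]$. Hence $S=1$ has at least $d$
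solutions on $\Gamma$.

By Lemma~\ref{lem:sing} and the symmetry $S(\bar z)=\overline{S(z)}$,
the non-real solutions number $2Z$. Next, $(z\mp1)^{J_\pm}F(z)$ is real
and nonzero at $z=\pm1$, and $s_{\pm1}(\pm1)=-1$, whence
$S(\pm1)=(-1)^{J_\pm}$. So $\pm1$ is a solution exactly when $J_\pm$ is
even, that is, it contributes $E(J_\pm)+1-J_\pm$ to the count.
Therefore
\[
2Z+\big(E(J_+)+1-J_+\big)+\big(E(J_-)+1-J_-\big)\geq d,
\]
which is (\ref{eq:main}). \hfill\QED

\smallskip
Since $Z$ does not depend on $r_1,r_2$, the theorem excludes every
slice of degree $N$ polynomials for which (\ref{eq:main}) fails.

Let $K$ be the number of degenerate frequencies in $(0,\pi)$, so that
$Z-K$ ordinary ones remain. If $K=0$, in particular if $A$ has no zeros
on $\Gamma$ other than $\pm1$, then (\ref{eq:main}) holds for the
ordinary frequencies alone. In general $K$ is found once for the given
$A$ and $B$. Let $z_0\in\Gamma$ be a zero of $A$ with $B(z_0)\neq0$,
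and let $k$ be its order as a zero of $AE_\Gamma$. Because
$s_{z_0}(z_0)=jz_0/\overline{jz_0}$, this zero is degenerate if and
only if
\[
\frac{B(z_0)}{(jz_0)^k\,(AE_\Gamma)^{(k)}(z_0)}\in\mathbb R .
\]

The bound can be attained. Take (\ref{eq:Q}) with $E_\Gamma=z$,
$r_1=r_2=r_3=0$ and $B=z^N$, and let all zeros of $A$ lie on $\Gamma$
or at the origin. Then $S$ is a constant multiple of $z^d$. If $d>0$,
the equation $S=1$ has exactly $d$ solutions, and equality holds in
(\ref{eq:main}).

\subsection{Example: three-term control}
In the three-term example of \cite{source}, $N=8$, and $A$ has three
zeros inside $\Gamma$, a simple zero at $-1$ and one zero outside.
Hence $K=0$. For $E_\Gamma=z$ one has $R=4$, $J=J_+=0$ and $J_-=1$. At
a stabilizing controller $S$ therefore winds $d=7$ times, with $S(1)=1$
and $S(-1)=-1$. At least six solutions of $S=1$ are non-real, which is
the requirement $Z\geq3$ found there.

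\subsection{Example: a degenerate frequency}
Consider the plant and the PID controller
\[
G=\frac{z^2+1}{2z^4+2z^3+2z^2+z+1},\qquad C=\frac{Q}{z(z-1)},
\]
with $Q$ as in (\ref{eq:Q}). Then $A=z^2+1$ and $B=2z^6-z^3-z$. For
$E_\Gamma=z$ the data are $N=6$, $R=1$, $J=2$, $J_\pm=0$, so
(\ref{eq:main}) requires $Z\geq3$. On $\Gamma$,
\[
F=2r_1\cos\alpha+r_2-1+r_3e^{-j\alpha}+\frac{e^{4j\alpha}}{\cos\alpha},
\]
and consequently
\[
\operatorname{Im}F=(4\cos2\alpha-r_3)\sin\alpha .
\]
No value of $r_3$ gives more than two ordinary singular frequencies in
$(0,\pi)$. If only these were counted, as in \cite{source}, the plant
would be declared not stabilizable by $C$. However,
$(r_1,r_2,r_3)=(0,1,0)$ gives the deadbeat polynomial $p=2z^6$. For
this controller $S=z^8$, and $S=1$ at $\alpha=\pi/4$, $\pi/2$,
$3\pi/4$. The middle frequency is degenerate, and with it
(\ref{eq:main}) holds with equality.

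\section{Conclusion}
The lower bound on the number of singular frequencies expresses that
$F/\overline F$ takes the value $1$ at least as often as it winds
around the unit circle. The winding is read from the linear factors,
whether their zeros lie inside, on or outside the circle. For plants
with non-real zeros on the circle, the degenerate frequencies must be
added to the count before an $r_3$-interval is discarded. As in
\cite{source}, only necessity of the condition is asserted.

\begin{thebibliography}{9}
\bibitem{akb} J. Ackermann, D. Kaesbauer and N. Bajcinca: Discrete-time
robust PID and three-term control, XV IFAC World Congress, Barcelona,
2002.
\bibitem{source} N. Bajcinca: On computation of the total set of robust
discrete-time PID controllers, arXiv:1303.0388, 2013.
\bibitem{survey} N. Bajcinca: Methods for robust PID control,
arXiv:1303.0425, 2013.
\bibitem{auto} N. Bajcinca: Design of robust PID controllers using
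decoupling at singular frequencies, Automatica 42, 1943--1949, 2006.
\bibitem{smb} M. T. S\"oylemez, N. Munro and H. Baki: Fast calculation
of stabilizing PID controllers, Automatica 39, 121--126, 2003.
\bibitem{kb} L. H. Keel and S. P. Bhattacharyya: Root counting, phase
unwrapping, stability and stabilization of discrete time systems,
Linear Algebra Appl. 351--352, 2002.
\bibitem{krb} L. H. Keel, J. I. Rego and S. P. Bhattacharyya: A new
approach to digital PID controller design, IEEE Trans. Automat. Control
48, 2003.
\bibitem{schuessler} H. W. Sch\"ussler: A stability theorem for
discrete systems, IEEE Trans. Acoust. Speech Signal Process. 24, 1976.
\bibitem{ls} M. N. Lal\'in and C. J. Smyth: Unimodularity of zeros of
self-inversive polynomials, arXiv:1201.0774, 2012.
\end{thebibliography}

\end{document}
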